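# EMPIRICAL BAYES WAVELET THRESHOLDS AND THE SUPREMUM NORM

Claude

*Autonomous unpublished manuscript*

> Johnstone and Silverman showed that wavelet thresholds chosen level by level by marginal maximum likelihood attain minimax rates over Besov classes, for mean $q$th power losses with $q\le2$. This paper finds how far that range of losses extends. The setting is white noise of known level $N^{-1/2}$ and a fixed slab density with tails between exponential and Cauchy.
>
> The main result is a lower bound. In the supremum norm over a Hölder class of order $\alpha$, every such slab and every thresholding rule with bounded shrinkage miss the minimax rate by at least a factor of order $(\log N)^{1/(2\alpha+1)}$. For the Laplace slab the factor is at least $\exp(c\sqrt{\log N})$. The loss occurs at fixed functions with probability tending to one, and it survives translation-invariant averaging. For the fixed-origin posterior median with a sufficiently modified threshold, the exact order of the maximum risk is found for every slab.
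>
> The failure is isolated. For Besov smoothness $\alpha\ge1/p$, and with a sufficiently modified threshold, the method attains the minimax rate in Besov sequence loss for every other pair of indices $0<p,q\le\infty$. Under similar conditions we answer, for $q<1$, a question of Johnstone and Silverman: the posterior mean attains the minimax rate for the $\sigma$th derivative if and only if $p(2\alpha+1)>2\sigma+1$.

*Key words and phrases.* Adaptivity, Besov spaces, lower bounds, marginal maximum likelihood, spike and slab, translation invariance.

## 1. Introduction.

1.1. *Background.* A wavelet threshold should be low at levels where the signal is dense and high at levels where it is sparse. Johnstone and Silverman [7] obtain this behavior by fitting a mixture prior to each level. Their estimator attains minimax rates, with no superfluous logarithms, over Besov classes with any shape index $p$ and for losses with any index $q\le2$.

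Such losses pay little attention to an occasional spurious spike. Larger values of $q$ pay more, and the supremum norm sees nothing else. A large enough multiple of the universal threshold is minimax in the supremum norm, at a logarithmic cost in mean square [4]. Since the empirical Bayes method moves to the universal threshold on empty levels, one might expect it to be minimax in both senses. We show that it is not, and measure the shortfall.

1.2. *Choosing the threshold.* Let $Z_i=\mu_i+\epsilon_i$, $i=1,\dots,n$, with independent standard normal errors. Under the prior, each $\mu_i$ is zero with probability $1-w$ and is otherwise drawn from a *slab* density $\gamma$. Let $\varphi$ be the standard normal density and $g=\gamma\star\varphi$. The posterior median vanishes precisely when $|Z_i|$ is at most some threshold, and we write $w_t$ for the weight whose threshold is $t$. The estimate $\hat t$ maximizes
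$$\sum_{i=1}^n\log\{(1-w_t)\varphi(Z_i)+w_tg(Z_i)\}-\xi nw_t\tag{1}$$
over $0\le t\le\sqrt{2\log n}$. The method of [7] has $\xi=0$, which is assumed unless we say otherwise. We shall also have a use for $\xi=1$.

Put $t_n=(2\log n-5\log\log n)^{1/2}$. As in [7], the threshold actually applied depends on a parameter $A\ge0$:
$$T=\begin{cases}\sqrt{2(1+A)\log n},&\text{if }A>0\text{ and }\hat t>t_n,\\ \hat t,&\text{otherwise.}\end{cases}\tag{2}$$
Thus $A=0$ is the unmodified method. In the wavelet problem, the procedure is run on each level separately.

1.3. *Approach and results.* Consider a Hölder class of order $\alpha$, over which the minimax rate in the supremum norm is $(\log N/N)^{\alpha/(2\alpha+1)}$. The table gives the exact order of the ratio of maximum risk to this rate. The first two rows are for the posterior median with $A>\frac12$.

| Choice of thresholds | Ratio to the minimax rate |
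|---|---|
| Empirical Bayes, Laplace slab $\frac\lambda2e^{-\lambda\lvert u\rvert}$ | $(\log N)^{1/(4\alpha+2)}\exp\Big\{\dfrac{\lambda\sqrt{\log N}}{\sqrt2\,(2\alpha+1)^{3/2}}\Big\}$ |
| Empirical Bayes, quasi-Cauchy slab | $(\log N)^{1/(2\alpha+1)}$ |
| Best choice of one threshold per level that retains the minimax rate in mean square | $(\log N)^{1/(4\alpha+2)}$ |

No slab allowed in [7] does better than the second row. The third row is attained by the Laplace slab with $\xi=1$.

The cause is a faint dense signal, of the kind a Hölder function has just beyond its effective resolution. Such a signal slightly inflates the variance of the data. The prior can explain this only by a few large coefficients, so the fitted threshold drops below the largest noise value. Too few false coefficients get through to affect any finite power loss, but one is enough for the supremum norm.

We also prove that the rates of [7] extend to every pair $(p,q)$ other than $(\infty,\infty)$, provided that $A$ is large enough. At the other end of the scale of losses, we take up the question about the posterior mean raised in Section 7.3 of [7].

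1.4. *Related work.* The score function and its control by Bernstein's inequality come from Johnstone and Silverman [6]. The summation over levels in Section 4.3 follows [7]. Those papers, and the analysis of the full posterior by Castillo and Szabó [2], are confined to $q\le2$. The new ingredients here are a two-sided estimate of the effect of a faint signal on the score, and a deterministic tail bound for the residuals.

Castillo and Mismer [1] found a factor of the form $\exp\sqrt{\log(\cdot)}$ in the squared error of the full posterior, for a Laplace slab and sparse vectors. In their problem the posterior median remains optimal and a Cauchy slab removes the loss; neither is true here. The idea of penalizing the likelihood is suggested in their Section 2.7.

Schmidt-Hieber [8] proved the loss $(\log N)^{1/(4\alpha+2)}$ for an estimator that keeps or kills whole levels, and argued that thresholding cannot be minimax in mean square and supremum norm together. Theorem 4(a) below is his observation, put in a form that covers arbitrary random thresholds. He attains both rates by truncating large coefficients. Hoffmann, Rousseau and Schmidt-Hieber [5] showed that spike and slab priors with small *deterministic* weights contract at the minimax rate in the supremum norm. Our results show that estimating the weights as in [7] forfeits this property.

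1.5. *Plan of the paper.* Section 2 collects facts about the prior, and Section 3 states the results. Section 4 develops the single sequence theory and proves Theorems 1 and 3. The remaining proofs are in Section 5.

## 2. The prior and its score function.

The letter $c$ denotes a positive constant that may change from one appearance to the next. It may depend on the fixed parameters of the problem, but not on $N$, $n$, $t$ or $\mu$. We write $x\asymp y$ when $y/c\le x\le cy$. The symbol $\epsilon$ is a standard normal variable, and $t_0$ is a sufficiently large constant.

2.1. *The slab.* Put
$$\tilde\Gamma(t)=\int_t^\infty\gamma(u)\,du,\qquad V(t)=\int_0^tu^2\gamma(u)\,du,\qquad \Psi(t)=\tilde\Gamma(t)/V(t).$$
We assume that $\gamma$ is symmetric and unimodal, that $|(\log\gamma)'|\le\lambda_0$ on $(0,\infty)$, and that
$$\tilde\Gamma(t)\le ct\gamma(t),\qquad t^2\gamma(t)\le c\qquad(t\ge1).\tag{3}$$
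These assumptions follow from those in Section 2.1 of [7]. The inequality $\gamma(u+v)\le e^{\lambda_0|v|}\gamma(u)$ gives $g\asymp\gamma$, $|(\log g)'|\le\lambda_0$ and $\tilde\Gamma\ge\gamma/\lambda_0$. Unimodality gives $V(t)\ge t^3\gamma(t)/3$. Hence
$$\Psi(t)\le ct^{-2},\qquad|(\log\Psi)'(t)|\le\lambda_0+3\qquad(t\ge1).\tag{4}$$
For the Laplace slab $\Psi(t)\asymp e^{-\lambda t}$. For the quasi-Cauchy slab of [7], whose tails are of order $u^{-2}$, we have $\Psi(t)\asymp t^{-2}$.

2.2. *Weights and scores.* The function
$$h(z)=g(z)/\varphi(z)=\int\cosh(zu)e^{-u^2/2}\gamma(u)\,du$$
is even and strictly convex. Since $g$ is unimodal,
$$(z-\lambda_0)_+h(z)\le h'(z)\le zh(z)\qquad(z\ge0).\tag{5}$$
Setting the posterior probability of $(0,\infty)$ equal to one half gives
$$1/w_t=1+2\int_0^\infty\sinh(tu)e^{-u^2/2}\gamma(u)\,du.$$
So $w_t$ decreases in $t$, and $h(t)\le1/w_t\le1+h(t)$. For $t\ge t_0$ it follows that $w_t$ is small, and that
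$$1-w_t\le w_th(t)\le1,\qquad w_t\asymp\varphi(t)/\gamma(t),\qquad\varphi(t)/c\le w_t\le c\varphi(t)e^{\lambda_0t}.\tag{6}$$

Define
$$B_t(z)=1-\frac1{1-w_t+w_th(z)},\qquad S_t=\sum_{i=1}^nB_t(Z_i)-\xi nw_t.$$
The criterion (1) is almost surely strictly concave in $w$, with derivative $S_t/w_t$ at $w_t$. Therefore
$$\hat t\le t\iff S_t\ge0\qquad(0<t<\sqrt{2\log n}).\tag{7}$$
The function $B_t$ is even and increases with $|z|$. For $t\ge t_0$,
$$-2w_t\le B_t\le1,\qquad B_t(z)\ge\tfrac13\quad\text{if }|z|\ge t.\tag{8}$$

2.3. *Shrinkage rules.* A *thresholding rule* will always mean one with bounded shrinkage. That is, $\delta(z,t)$ is odd and nondecreasing in $z$, vanishes for $|z|\le t$, and satisfies $z-t-b\le\delta(z,t)\le z$ for $z>t$, with $b$ fixed. The estimate is $\hat\mu_i=\delta(Z_i,T)$. Hard thresholding, soft thresholding and the posterior median are examples ([6], Lemma 2).

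The *posterior mean* estimate is $\hat\mu_i=\tilde\mu(Z_i,T)$, where
$$\tilde\mu(z,t)=\pi_t(z)\frac{h'(z)}{h(z)},\qquad\pi_t(z)=\frac{w_th(z)}{1-w_t+w_th(z)}.\tag{9}$$
By Section 5.5 of [6], $|z-\tilde\mu(z,t)|\le t+b$ for a constant $b$. Thus, for all these estimates, $\hat\mu_i$ lies between $0$ and $Z_i$, and
$$|\hat\mu_i-Z_i|\le\min(|Z_i|,T+b).\tag{10}$$

## 3. Theoretical results.

3.1. *Model and losses.* Let $N=2^J$ and fix $L\ge2$. We observe
$$Y_{jk}=\theta_{jk}+N^{-1/2}\epsilon_{jk},\qquad L-1\le j<J,$$
with independent standard normal errors. Each level $j\ge L$ has $2^j$ coefficients. Level $L-1$ holds the $2^L$ scaling coefficients, which are estimated by their observed values. For $L\le j<J$ we apply the method to $Z=N^{1/2}Y_j$, with $n=2^j$, and set $\hat\theta_j=N^{-1/2}\hat\mu$. For $j\ge J$ we set $\hat\theta_j=0$.

Fix $C>0$, $0\le\sigma<\alpha$ and $0<p,q\le\infty$. As in [7], put
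$$a=\alpha+\frac12-\frac1p,\qquad s=\sigma+\frac12-\frac1q,\qquad r=\frac{\alpha-\sigma}{2\alpha+1},\qquad r'=\frac{a-s}{2a}.$$
The Besov class $\Theta_p$ consists of the arrays with $\|\theta_j\|_p\le C2^{-aj}$ for all $j$. The Hölder class is $\Theta_\infty$. The risks are
$$R_q(\theta)=\sum_j2^{sqj}E\|\hat\theta_j-\theta_j\|_q^q\quad(q<\infty),\qquad R_\infty(\theta)=\sum_j2^{(\sigma+1/2)j}E\|\hat\theta_j-\theta_j\|_\infty.$$
Lower bounds in the supremum norm are proved for the smaller loss
$$\mathcal L=\sup_{j\ge L}2^{(\sigma+1/2)j}\|\hat\theta_j-\theta_j\|_\infty.$$

For statements about functions, we take $\sigma$ to be an integer and use periodized wavelets $\psi_{jk}$ on the circle. They have compact support, $\ell$ continuous derivatives and $\ell$ vanishing moments, for an integer $\ell>\alpha$. Taylor's theorem and the triangle inequality then give
$$\mathcal L\le c\|\hat f^{(\sigma)}-f^{(\sigma)}\|_\infty,\qquad E\|\hat f^{(\sigma)}-f^{(\sigma)}\|_\infty\le cR_\infty(\theta).\tag{11}$$
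All results are for $N\to\infty$, with the other parameters fixed.

3.2. *The supremum norm over Hölder classes.* Call $\theta\in\Theta_\infty$ *full* if, for some $c_*>0$,
$$\|\theta_j\|_2^2\ge c_*C^22^{-2\alpha j}\qquad\text{for all large }j.$$
Any array $\theta_{jk}=\pm C2^{-(\alpha+1/2)j}$ is full. So is almost every array whose entries are drawn independently and uniformly from their permitted ranges. For $0<\kappa\le1$ define
$$\tau=\Big(\frac{2\log N}{2\alpha+1}\Big)^{1/2},\qquad M_N(\kappa)=N^{-r}\,\tau\,\Psi(\kappa\tau)^{-(1/2-r)}.$$

**Theorem 1.**

(a) *Let $A\ge0$ and let $\theta$ be full. For the posterior median, the posterior mean and hard thresholding, there is a constant $c$ such that*
$$P_\theta\{\mathcal L\ge M_N(1)/c\}\to1.$$
*For an arbitrary thresholding rule the same holds with $M_N(\kappa)$ in place of $M_N(1)$, for each fixed $\kappa\in(0,1)$.*

(b) *If $A>\sigma+\frac12$, every thresholding rule satisfies $\sup_{\Theta_\infty}R_\infty\le cM_N(1)$.*

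The minimax rate is $(\log N/N)^r$ [4], whereas (4) gives
$$M_N(\kappa)\ge N^{-r}(\log N)^{1-r}/c.$$
So no choice of slab, rule or $A$ brings the ratio below the order $(\log N)^{1-2r}$. The quasi-Cauchy slab attains this order. For the Laplace slab,
$$M_N(1)\asymp N^{-r}\tau\exp\{\lambda(\tfrac12-r)\tau\}.$$
The proof of (a) also shows that the fitted posterior distribution does not contract faster than $M_N(1)$.

3.3. *The translation-invariant estimator.* The version favored in [7] averages over the position of the origin, following [3]. Suppose that $f\,dx+N^{-1/2}dW$ is observed on the circle, and shift the basis by each $v\in\{0,1/N,\dots,1-1/N\}$. At level $j$, a single $\hat t$ maximizes the average of (1) over the shifts, and is modified by (2), still with $n=2^j$. Let $\bar f$ be the average of the $N$ resulting estimates of $f$.

**Theorem 2.** *Use any thresholding rule, with $\sigma$ an integer and wavelets as in Section 3.1. If $\theta$ is full, $A\ge0$ and $0<\kappa<1$, there is a constant $c$ such that*
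$$P_\theta\{\|\bar f^{(\sigma)}-f^{(\sigma)}\|_\infty\ge M_N(\kappa)/c\}\to1.$$
*If $A>\sigma+\frac12$, then $\sup_{\Theta_\infty}E\|\bar f^{(\sigma)}-f^{(\sigma)}\|_\infty\le cM_N(1)$.*

The two bounds have the same order for the quasi-Cauchy slab. For the Laplace slab they show that the maximum risk is $N^{-r}\exp[\{\lambda(\frac12-r)+o(1)\}\tau]$.

3.4. *All other pairs of indices.* From now on, the *standard conditions* are
$$\alpha\ge1/p,\qquad\alpha-\sigma>(1/p-1/q)_+.$$
When $p$ and $q$ are not both infinite, define
$$\Lambda_N=\begin{cases}N^{-rq},&q<\infty,\ ap>sq,\\(\log N/N)^{r'q}\log N,&q<\infty,\ ap=sq,\\(\log N/N)^{r'q},&q<\infty,\ ap<sq,\\(\log N/N)^{r'},&q=\infty.\end{cases}$$
By Theorem 1 of [4], no estimator has maximum risk over $\Theta_p$ of smaller order than $\Lambda_N$.

**Theorem 3.** *Assume the standard conditions and $(p,q)\ne(\infty,\infty)$. Let $A>sq$ if $q<\infty$, and $A>s$ if $q=\infty$. Then, for $\xi\in\{0,1\}$, every thresholding rule satisfies $\sup_{\Theta_p}R_q\le c\Lambda_N$.*

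3.5. *Other ways of choosing thresholds.*

**Theorem 4.**

(a) *Apply a thresholding rule with one threshold per level, chosen from the data in any way. Let $p=\infty$ and $\theta_{jk}=C2^{-aj}$. If $R_q(\theta)=O(N^{-rq})$ for some $q<\infty$, then $E_\theta\mathcal L\ge N^{-r}\tau/c$ for large $N$.*

(b) *With a Laplace slab, $\xi=1$ and $A>\sigma+\frac12$, every thresholding rule satisfies $\sup_{\Theta_\infty}R_\infty\le cN^{-r}\tau$.*

Thus a factor $(\log N)^{1/2-r}$ is the price of using one threshold per level while remaining minimax for a finite $q$. Marginal maximum likelihood pays at least the square of that price. The penalized version pays no more than it must, and keeps the rates of Theorem 3.

3.6. *The posterior mean.* Put $r_1=(a-\sigma+\frac12)/(2a)$, which is the value of $r'$ at $q=1$.

**Theorem 5.** *Use the posterior mean. Assume the standard conditions, $0<q\le1$, and $A>\sigma-\frac12$ with $A\ge0$.*

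(a) *If $p(2\alpha+1)>2\sigma+1$, then $\sup_{\Theta_p}R_q\le c\Lambda_N$.*

(b) *Otherwise $\sup_{\Theta_p}R_q=N^{-r_1q+o(1)}$. If also $q<1$, then $\sup_{\Theta_p}R_q/\Lambda_N\to\infty$, and this ratio grows as a power of $N$ when $p(2\alpha+1)<2\sigma+1$.*

Since $p\alpha\ge1$, case (a) always applies when $\sigma\le\frac12$. In particular, the unmodified posterior mean is rate-minimax for the function itself at every $q\le1$. For derivatives it can be inconsistent. With $p=q=\frac12$, $\alpha=\frac52$, $\sigma=2$ and $A>\frac32$, the posterior median has maximum risk $O(N^{-1/24})$, while that of the posterior mean is $N^{1/8+o(1)}$.

## 4. Proofs of the main results.

4.1. *The single sequence problem.* Define
$$m_t=\xi w_t-EB_t(\epsilon),\qquad d_t(\mu)=EB_t(\mu+\epsilon)-EB_t(\epsilon),\qquad D_t=\sum_{i=1}^nd_t(\mu_i).$$
Then $ES_t=D_t-nm_t$. Also $d_t\ge0$, because $|\mu+\epsilon|$ is stochastically larger than $|\epsilon|$.

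**Lemma 1.** *Let $t\ge t_0$ and $w=w_t$. In this lemma $\mu$ is a scalar.*

(a) *$-EB_t(\epsilon)\asymp w\tilde\Gamma(t)$, so that $m_t\ge\varphi(t)/c$. Moreover, $EB_t(\mu+\epsilon)^2\le\frac43m_t+2d_t(\mu)$.*

(b) *$d_t(\mu)\ge w\mu^2V(t)/c$ for $|\mu|\le1$, and $d_t(\mu)\ge\frac18$ for $|\mu|\ge t$. For $|\mu|\le t/2$,*
$$d_t(\mu)\le cw\mu^2\Big\{\int_0^tz^2\gamma(z)e^{|\mu|z}dz+t\gamma(t)e^{|\mu|t}\Big\}.\tag{12}$$

(c) *There is a constant $c_0>0$ such that $d_t(\mu)\le m_t/4$ whenever $\mu^2\le c_0\Psi(t)$. For each finite $p>0$ and all $\mu$, we have $d_t(\mu)\le m_t/4+c(|\mu|/t)^p$.*

*Proof.* (a) Put $x=w(h-1)$, so that $B_t=x/(1+x)$. Since $\int x\varphi=0$,
$$-EB_t(\epsilon)=\int\frac{x^2}{1+x}\,\varphi.$$
On $|z|>t$, (6) shows that the integrand is of exact order $wg$. This region therefore contributes an amount of exact order $w\tilde\Gamma(t)$. On $|z|\le t$ the integrand is at most $cw^2g^2/\varphi$. As $(\log(g^2/\varphi))'\ge z-2\lambda_0$ for $z\ge0$, this region contributes at most
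$$cw^2g(t)^2/\varphi(t)\le cwg(t)\le cw\tilde\Gamma(t).$$
The lower bound on $m_t$ follows from (6) and $\tilde\Gamma\ge\gamma/\lambda_0$.

Since $1+x\ge\frac34$, we have $EB_t(\epsilon)^2\le\frac43m_t$. The function $2B_t-B_t^2$ increases with $|z|$, so its mean at $\mu$ is at least its mean at $0$. This gives the bound on the second moment.

(b) We have $d_t(\mu)=\int_0^\infty B_t'(z)Q(z)\,dz$, where
$$Q(z)=P(|\mu+\epsilon|>z)-P(|\epsilon|>z)=2\varphi(z)\int_0^{|\mu|}e^{-v^2/2}\sinh(vz)\,dv.$$
Using $y\le\sinh y\le ye^y$,
$$e^{-\mu^2/2}\mu^2z\varphi(z)\le Q(z)\le\mu^2z\varphi(z)e^{|\mu|z}.$$
On $[0,t]$ we have $B_t'\asymp wh'$. By (5), $B_t'\varphi$ lies there between constant multiples of $w(z-\lambda_0)_+\gamma$ and $wz\gamma$. This yields the first lower bound and the integral in (12).

For $|\mu|\le t/2$, the upper bound on $Q$ decreases on $[t,\infty)$, while $\int_t^\infty B_t'\le1$. With (6), this yields the other term of (12). Finally, if $|\mu|\ge t$, then (8) gives $d_t(\mu)\ge\frac16-2w\ge\frac18$.

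(c) By (12), $d_t(\mu)\le cw\mu^2e^{|\mu|t}V(t)$ for $|\mu|\le t/2$. If $\mu^2\le c_0\Psi(t)$ with $c_0\le1$, then $|\mu|t\le c$ by (4). Hence $d_t(\mu)\le cc_0w\tilde\Gamma(t)$, which is at most $m_t/4$ for small $c_0$.

Next suppose that $c_0\Psi(t)<\mu^2\le t^2/16$. Then $d_t(\mu)\le ce^{-t^2/4+ct}$ by (6), while $|\mu|/t\ge e^{-ct}$ by (4). So $d_t(\mu)\le c(|\mu|/t)^p$. For $|\mu|>t/4$, use $d_t\le2$. ∎

**Lemma 2.** *Let $t_0\le t\le t_n$ and $\varepsilon_n=\exp\{-(\log n)^{5/2}/c\}$, with $c$ large enough. If $D_t\le nm_t/2$, then $P(\hat t\le t)\le\varepsilon_n$. If $D_t\ge2nm_t$, then $P(\hat t>t)\le\varepsilon_n$.*

*Proof.* The summands of $S_t$ are independent and bounded, and Lemma 1(a) gives
$$\operatorname{Var}S_t\le\tfrac43nm_t+2D_t.\tag{13}$$
By (7) and Bernstein's inequality, each probability is at most $\exp(-nm_t/c)$. Now use $nm_t\ge n\varphi(t_n)/c\asymp(\log n)^{5/2}$. ∎

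The next lemma controls the error caused by a threshold that is too high, whatever the signal.

**Lemma 3.** *For a thresholding rule or the posterior mean, and for finite $q$, almost surely*
$$\sum_{i=1}^n|\hat\mu_i-Z_i|^q\,I\{|\hat\mu_i-Z_i|>u\}\le cne^{-u^2/c}\qquad\text{for all }u\ge0.$$

*Proof.* If $t_0\le t<\hat t$, then $S_t<0$. By (8) and (6),
$$\#\{i:|Z_i|\ge t\}\le9nw_t\le cne^{-t^2/4}.$$
By (2), $T\le K\hat t$ for a constant $K\ge1$. Suppose that some $|\hat\mu_i-Z_i|$ exceeds $u$. Then (10) shows that $t=(u-b)/K$ is less than $\hat t$, and that each such $i$ has $|Z_i|\ge t$. Hence the number of these indices is at most $cne^{-u^2/c}$, this bound being trivial when $t<t_0$. Integration over the tail gives the lemma. ∎

**Proposition 1.** *Fix $\xi\in\{0,1\}$, $A'<A$, $M>0$ and $0<p,q<\infty$, and put $\bar p=\min(p,q)$. Every thresholding rule satisfies (a) for $n\ge4$, and (b)–(d) for large $n$.*

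(a) *For all $\mu$, $E\|\hat\mu-\mu\|_q^q\le cn$ and $E\|\hat\mu-\mu\|_\infty\le c\sqrt{\log n}$.*

(b) *If $\|\mu\|_p^p\le n\eta^p$ with $0<\eta\le1$, then*
$$E\|\hat\mu-\mu\|_q^q\le c\{n\eta^{\bar p}\log^{(q-\bar p)/2}(e/\eta)+n^{-A'}\}.$$

(c) *If $\|\mu\|_p\le M\sqrt{\log n}$, then*
$$E\|\hat\mu-\mu\|_q^q\le c(\|\mu\|_q^q+n^{-A'}),\qquad E\|\hat\mu-\mu\|_\infty\le c(\|\mu\|_p+n^{-A'}).$$

(d) *If $\|\mu\|_\infty\le1$ and $P(\hat t\le t_n)\le\varepsilon_n$, then $E\|\hat\mu-\mu\|_\infty\le\|\mu\|_\infty+cn^{-A'}$.*

*For the posterior mean with $q\le1$, the bounds on $E\|\hat\mu-\mu\|_q^q$ hold once $cn^{1-q(1+A')}$ is added in (b) and (c), and $cn\eta^{p'q}$ is added in (b). Here $p'$ is any fixed number in $(0,p)$.*

*Proof.* Lemma 3 and (10) give
$$\|\hat\mu-\mu\|_q^q\le c\Big(n+\sum_i|\epsilon_i|^q\Big),\qquad\|\hat\mu-\mu\|_\infty\le T+b+\max_i|\epsilon_i|.$$
This proves (a). By the Cauchy–Schwarz inequality, it also shows that an event of probability at most $\varepsilon_n$ contributes less than any negative power of $n$ to either risk. We discard such events.

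Let $t^*=\sqrt{2(1+A)\log n}$ if $A>0$, and $t^*=t_n$ if $A=0$. Then $\hat t>t_n$ implies $T\ge t^*$. For any fixed $K$,
$$n\varphi(t^*)e^{Kt^*}\le cn^{-A'}.\tag{14}$$
On the event $T\ge t$, a thresholding rule satisfies
$$|\hat\mu_i-\mu_i|\le|\mu_i|+|\epsilon_i|I\{|Z_i|>t\}.\tag{15}$$
For any fixed $\beta>0$ and all $t\ge t_0$,
$$E|\epsilon_i|^qI\{|Z_i|>t\}\le c\{t^{q-1}\varphi(t)+(|\mu_i|/t)^\beta\}.\tag{16}$$
Indeed, the left side is at most $ct^{q-1}\varphi(t)$ when $|\mu_i|\le1/t$, at most $ce^{-t^2/9}$ when $1/t<|\mu_i|\le t/2$, and at most $c$ always.

(b) In view of (a), we may take $\eta$ small. Let $t_\eta$ be the larger root of $t^p\varphi(t)=K\eta^p$, and let $t=\min(t_\eta,t_n)$. For a large constant $K$, Lemma 1(c) gives
$$D_t\le nm_t/4+cn\varphi(t)/K\le nm_t/2.$$
By Lemma 2 we may assume that $\hat t>t$. Then $T\ge t'$, where $t'=t_\eta$ if $t_\eta\le t_n$, and $t'=t^*$ otherwise.

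Choose $u\asymp\log^{1/2}(e/\eta)$, with $u\ge t_\eta$, so large that the bound in Lemma 3 is at most $cn\eta^p$. Note that $\|\mu\|_{\bar p}^{\bar p}\le n\eta^{\bar p}$.

By (15) and (16) with $\beta=p$, the coordinates with $|\mu_i|\le u$ contribute at most
$$c\{n\eta^{\bar p}u^{q-\bar p}+n(t')^{q-1}\varphi(t')+n\eta^p\}.$$
The middle term equals $Kn\eta^pt_\eta^{q-p-1}$ if $t'=t_\eta$, and is covered by (14) otherwise. So the total is within the stated bound.

There are at most $n\eta^{\bar p}u^{-\bar p}$ other coordinates, and for each of them
$$|\hat\mu_i-\mu_i|^q\le c\big(|\epsilon_i|^q+u^q+|\hat\mu_i-Z_i|^qI\{|\hat\mu_i-Z_i|>u\}\big).$$
Summing and applying Lemma 3 completes the proof of (b).

(c) Lemma 1(c) gives $D_{t_n}\le nm_{t_n}/4+c\le nm_{t_n}/2$, so we may assume that $T\ge t^*$. The first bound follows from (14)–(16) with $\beta=q$. For the second, bound the maximum of the noise terms in (15) by their sum, and use (16) with $q=1$ and $\beta=\max(p,1)$. Since $\|\mu\|_p\le ct^*$,
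$$\sum_i(|\mu_i|/t^*)^\beta\le(\|\mu\|_p/t^*)^\beta\le c\|\mu\|_p.$$

(d) By (15) at $t^*$, the noise terms have total expectation at most $2n\varphi(t^*-1)$. Apply (14).

For the posterior mean, (5) and (9) show that, on the event $T\ge t$, (15) may be replaced by
$$|\hat\mu_i-\mu_i|\le|\mu_i|+|\epsilon_i|\pi_t(Z_i).$$
The function $|z|\varphi(z)$ has bounded variation and $0\le\pi_t\le1$. Hence
$$E|\epsilon_i|\pi_t(Z_i)\le c|\mu_i|+2w_t\int_{-t}^t|z|g(z)\,dz+2\varphi(t)\le c(|\mu_i|+tw_t).$$
For $q\le1$, Jensen's inequality now bounds the contribution of coordinate $i$ on this event by $c\{|\mu_i|^q+(tw_t)^q\}$. By (6) and (14), $tw_t\le c\eta^{p'}$ at $t=t_\eta$, and $tw_t\le cn^{-1-A'}$ at $t=t^*$. The rest of the argument is unchanged. ∎

4.2. *Proof of Theorem 1.* In the rest of the paper, write
$$\eta_j=CN^{1/2}2^{-(\alpha+1/2)j},\qquad x_j=N^{-1/2}2^{(\sigma+1/2)j}.$$
For $\theta\in\Theta_p$, the vector $\mu=N^{1/2}\theta_j$ satisfies $\|\mu\|_p\le n^{1/p}\eta_j$. An error of unit size in one of its coordinates contributes $x_j$ to $\mathcal L$. We have
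$$x_j\asymp N^{-r}\eta_j^{-(1-2r)}.\tag{17}$$
Since $|Z_i|$ is stochastically at least $|\epsilon|$, and $nP(|\epsilon|>t_n)\asymp\log^2n$,
$$P\big(\max_i|Z_i|>t_n\big)\to1\quad\text{as }n\to\infty,\text{ uniformly in }\mu.\tag{18}$$

*Outline.* Pure noise gives the score a negative drift of order $w_t\tilde\Gamma(t)$ per coordinate. A faint signal of amplitude $\eta$ adds a term of order $w_t\eta^2V(t)$. The fitted threshold therefore stays below $t$ until $\eta^2$ has fallen to the order of $\Psi(t)$. We locate the last level at which it stays below the largest noise value.

*The critical level.* Fix $K>0$ and $\kappa\in(0,1]$. Let $j_*$ be the largest $j$ for which
$$\eta_j^2\ge K\Psi(\kappa t_{2^j}).$$
By (4), $\log\Psi(\kappa t_{2^j})=O(\sqrt j)$, and so
$$j_*\log2=\frac{\log N}{2\alpha+1}+O(\sqrt{\log N}).$$
Thus $j_*<J$ for large $N$, and $t_{2^j}=\tau+O(1)$ at both $j_*$ and $j_*+1$. The maximality of $j_*$, with (4) and (17), gives
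$$\eta_{j_*}^2\asymp\Psi(\kappa\tau)\le c\tau^{-2},\qquad\tau x_{j_*}\asymp M_N(\kappa).\tag{19}$$

*Lower bound.* Work at level $j_*$, and put $t=\kappa t_n-1$. By (19), $\|\mu\|_\infty\to0$. Fullness gives $\|\mu\|_2^2\ge c_*n\eta_{j_*}^2$. By Lemma 1(a), (b) and (4),
$$D_t\ge c_*nw_tV(t)K\Psi(\kappa t_n)/c\ge c_*Knm_t/c,\tag{20}$$
where $c$ does not depend on $K$. Choose $K$ so that the right side is at least $2nm_t$. By Lemma 2 and (18), with probability tending to one we have $T=\hat t\le\kappa t_n-1$ and $|Z_i|>t_n$ for some $i$.

If $\kappa<1$, any thresholding rule then has $|\hat\mu_i|\ge(1-\kappa)t_n-b$. Hence $\mathcal L\ge\tau x_{j_*}/c$, as required.

For $\kappa=1$ it is enough to show that $|\hat\mu_i|\ge|Z_i|/2$. This is immediate for hard thresholding. For the Bayes rules, let $z\to\infty$ with $t\le z-1$. By (5), the posterior mass at zero satisfies
$$1-\pi_t(z)\le\frac1{w_th(z)}\le\frac{1+h(z-1)}{h(z)}\to0.$$
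The nonzero part of the posterior has density at most $c\varphi(u-z)e^{\lambda_0|u-z|}$ at $u$. The posterior probability of $[z/2,\infty)$ therefore tends to one, uniformly in $t$. This settles the median, and also the remark on posterior contraction. For the mean, use $\tilde\mu(z,t)\ge\pi_t(z)(z-\lambda_0)$.

*Upper bound.* Take $\kappa=1$, $K=c_0$ and $\sigma+\frac12<A'<A$. By Proposition 1(a), the levels $j\le j_*$ contribute at most $c\tau x_{j_*}$.

For $j_*<j<J$ we have $\|\mu\|_\infty^2<c_0\Psi(t_n)$. Lemmas 1(c) and 2 then verify the hypothesis of Proposition 1(d). These levels, together with those for which $j\ge J$, contribute at most
$$\sum_{j>j_*}x_j(\eta_j+c2^{-A'j})\le c(x_{j_*}\eta_{j_*}+N^{-1/2}).$$
By (19), the total is $O(M_N(1))$. ∎

4.3. *Proof of Theorem 3.* If $p=\infty$, then $q$ is finite and $\Theta_\infty$ is contained in each $\Theta_p$. Replacing $p$ by a finite value exceeding $q$, $1$ and $1/\alpha$ leaves $\Lambda_N$ unchanged. So assume that $p<\infty$.

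Let $j_1$ be the last level with $\eta_j>1$, and $j_2$ the last with $2^{aj}\le(N/\log N)^{1/2}$. For large $N$ we have $j_1<j_2<J$, because $\frac12\le a<\alpha+\frac12$. Beyond $j_2$, $\|\mu\|_p\le c\sqrt{\log n}$.

*Finite $q$.* Take $sq<A'<A$, and let $e_j$ be the $j$th term of $R_q$. Put $r''=\min(\alpha-\sigma,a-s)$, so that $2^{sj}\|\theta_j\|_q\le C2^{-r''j}$. Parts (a), (b) and (c) of Proposition 1 give
$$e_j\le cN^{-q/2}2^{(sq-A')j}+c\begin{cases}x_j^q,&j\le j_1,\\x_j^q\eta_j^{\bar p}(j-j_1)^{(q-\bar p)/2},&j_1<j\le j_2,\\2^{-r''qj},&j>j_2.\end{cases}\tag{21}$$
The last line also covers $j\ge J$. The first term sums to $O(N^{-q/2})$, and the first range sums to $O(N^{-rq})$.

In the middle range, $x_j^q\eta_j^{\bar p}$ is proportional to $2^{-\nu j}$, where $\nu=(\alpha-\sigma)q$ if $q\le p$, and $\nu=ap-sq$ if $q>p$. If $\nu>0$, the sum is $O(N^{-rq})$. If $\nu\le0$, we use $2^{j_2}\eta_{j_2}^p\asymp(\log N)^{p/2}$ to bound the $j$th term by
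$$c2^{\nu(j_2-j)}(\log N/N)^{r'q}.$$
The sum is then $O(\Lambda_N)$, with the extra logarithm arising when $\nu=0$.

The last range sums to $O(N^{-rq})$ if $q\le p$, and to $O\{(\log N/N)^{r'q}\}$ if $q>p$. Since $r<\frac12$ and $r'-r$ has the sign of $ap-sq$, every contribution is $O(\Lambda_N)$.

*Infinite $q$.* With $s<A'<A$, parts (a) and (c) of Proposition 1 give
$$R_\infty\le c\sqrt{\log N}\sum_{j\le j_2}x_j+c\sum_{j>j_2}\{2^{-(a-s)j}+N^{-1/2}2^{(s-A')j}\}\le c(\log N/N)^{r'}.\qquad∎$$

## 5. Further proofs and remarks.

5.1. *Proof of Theorem 2.* Here $a=\alpha+\frac12$. Let $\chi$ be bounded and compactly supported, with $\ell$ vanishing moments. Consider any translate of $2^{j/2}\chi(2^j\cdot)$, periodized. By Taylor's theorem, its inner product with any translate of a basis function at level $j'\le j$ is at most
$$c2^{-(\ell+1/2)(j-j')}\tag{22}$$
in absolute value. In a given basis, only boundedly many of these inner products are nonzero at each such level. At a level $j'>j$ there are at most $c2^{j'-j}$ nonzero inner products, each at most $c2^{-(j'-j)/2}$. Expanding $f$, and using $0<\alpha<\ell$, shows that its inner product with the translate of $\chi$ is $O(2^{-aj})$.

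Taking $\chi=\psi$ and $\chi=\psi'$, we find that the coefficients in the shifted bases satisfy
$$|\theta_{jk}^v|\le c2^{-aj},\qquad|\partial_v\theta_{jk}^v|\le c2^j2^{-aj}.\tag{23}$$
The equivalence (7) holds with $S_t$ replaced by its average $\bar S_t$ over the shifts.

*Upper bound.* Follow the proof of Theorem 1(b), with $C$ enlarged as in (23). At a level beyond $j_*$, the event $\hat t\le t_n$ requires a nonnegative score at one of the $N$ shifts. Its probability is at most $N\varepsilon_n$, which has the same form as $\varepsilon_n$ because $\log N\le c\log n$. The proofs of the supremum norm bounds in Proposition 1(a) and (d) use nothing else about the threshold, apart from (2). They therefore apply at each shift, and we average using (11).

*The pooled threshold.* Work at $j=j_*$, with $t=\kappa t_n-1$. Call $v$ *good* if its residue modulo $2^{-j}$ lies in $[0,c_12^{-j}]$. At least a proportion $c_1$ of the shifts are good. A shift by $2^{-j}$ merely permutes the wavelets at level $j$. So, if $c_1$ is small enough, each good shift has two properties:

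- $\|\theta_j^v\|_2\ge\|\theta_j\|_2/2$, by (23) and fullness;
- each $\psi_{jk}$ has inner product at least $(1+\kappa)/2$ with some shifted wavelet at level $j$.

As in (20), the first property makes the average $\bar D_t$ of $D_t$ at least $2nm_t$ when $K$ is large. The variance of an average is at most the average of the variances, so (13) gives $\operatorname{Var}\bar S_t\le3\bar D_t$. By Chebyshev's inequality, $P(\hat t>t)\le12/\bar D_t\to0$. We may thus assume that $T\le\kappa t_n$ at this level.

*The spike survives averaging.* Fix $k$, and let $Z_{jk}$ be the unshifted standardized coefficient. For each element $e$ of each shifted basis, at any level $j'<J$, write its standardized coefficient as
$$Z_e=\rho_eZ_{jk}+U_e,\qquad\rho_e=\langle e,\psi_{jk}\rangle.$$
The family $(U_e)$ is Gaussian and independent of $Z_{jk}$. By (19) and (23), each $U_e$ has variance at most $1$ and mean at most $c2^{a(j-j')_+}$ in absolute value. Put
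$$W_k=N^{-1}\sum_v\sum_e|\rho_e||U_e|.$$
By (22) and Minkowski's inequality,
$$(EW_k^6)^{1/6}\le c\sum_{j'\le j}2^{-(\ell-\alpha)(j-j')}+c\sum_{j'>j}2^{-(\ell-1/2)(j'-j)}\le c.$$

Suppose that $Z_{jk}>t_n$; the negative case is symmetric. Each estimate $\hat\mu_e$ lies between $0$ and $Z_e$, so $\rho_e\hat\mu_e\ge-|\rho_e||U_e|$. For each good shift, the second property supplies an $e$ for which, when $n$ is large,
$$\rho_e\hat\mu_e\ge\rho_e(Z_e-T-b)\ge\tfrac12\{\tfrac12(1-\kappa)t_n-b\}-|\rho_e||U_e|.$$
Hence, for some $c_2>0$,
$$N^{1/2}\langle\bar f,\psi_{jk}\rangle=N^{-1}\sum_v\sum_e\rho_e\hat\mu_e\ge2c_2t_n-W_k.$$

By (19), $\|\mu\|_\infty\le c/t_n$, and so $\sum_kP(|Z_{jk}|>t_n)\le c\log^2n$. Independence and Markov's inequality give
$$P(\text{some }k\text{ has }|Z_{jk}|>t_n\text{ and }W_k>c_2t_n)\le c\,t_n^{-6}\log^2n\to0.$$
By (18), with probability tending to one some $k$ has $N^{1/2}|\langle\bar f,\psi_{jk}\rangle|\ge c_2t_n$. The result follows from (11) and (19). ∎

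5.2. *Proof of Theorem 4.* (a) Choose a level with $K\le\eta_j<2^aK$, where $K$ is a large constant, and let $T_j$ be its threshold. With probability tending to one, at least half of the coordinates have $|Z_i|\le\eta_j+1$. If $T_j>\eta_j+1$, all of these are estimated by zero. By (17),
$$R_q(\theta)\ge\tfrac12(x_j\eta_j)^q\{P(T_j>\eta_j+1)-o(1)\}\ge c^{-1}K^{2rq}N^{-rq}\{P(T_j>\eta_j+1)-o(1)\},$$
with $c$ independent of $K$. For large $K$, the hypothesis therefore forces $P(T_j\le\eta_j+1)\ge\frac12$ for all large $N$. On this event and the event in (18), some coordinate has error at least $t_n-2\eta_j-1-b$. Since $x_j\asymp N^{-r}$ and $t_n\asymp\tau$, the claim follows.

(b) For the Laplace slab, the expression in braces in (12) is bounded when $|\mu|\le\lambda/2$. Also $m_t\ge w_t$ when $\xi=1$. So there is a constant $c_3\in(0,1)$ such that $\|\mu\|_\infty\le c_3$ implies $D_{t_n}\le nm_{t_n}/2$. Repeat the proof of Theorem 1(b), taking $j_*$ to be the last level with $\eta_j>c_3$. Now $x_{j_*}\asymp N^{-r}$, and the total is $O(N^{-r}\tau)$. ∎

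5.3. *Proof of Theorem 5.* As in Section 4.3, we may take $p<\infty$.

*Upper bounds.* Choose $\sigma-\frac12<A'<A$. Since $sq\le\sigma-\frac12$, the argument of Section 4.3 applies. The additional terms in Proposition 1 give
$$R_q\le c\Lambda_N+c\sum_{j_1<j\le j_2}(x_j\eta_j^{p'})^q+cN^{-q/2}\sum_j2^{(\sigma-1/2-A')qj}.$$
The last term is $O(N^{-q/2})$.

In case (a), we have $ap>\sigma-\frac12\ge sq$, so $\Lambda_N=N^{-rq}$. For $p'$ near $p$ the middle sum decreases geometrically, and it is $O(N^{-rq})$.

In case (b), $r_1\le\min(r,r')$, and the terms of the middle sum increase. Moreover,
$$x_{j_2}\eta_{j_2}^p=N^{-1/2}2^{(\sigma-1/2)j_2}(2^{j_2}\eta_{j_2}^p)=N^{-r_1+o(1)}.\tag{24}$$
As $p'$ may be arbitrarily close to $p$, we obtain $\sup R_q\le N^{-r_1q+o(1)}$.

*Lower bound in case (b).* Here $p<1$. Let $j_3$ be the last level with $2^j\eta_j^p\ge\log^4N$. Then $j_3<J$ and $j_3=j_2+O(\log\log N)$. Consider any level with $j_1+K\le j\le j_3$, where $K$ is a large constant.

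By Lemma 1(a), (3) and (6), $m_t\le ct\varphi(t)$, and so $nt_n^pm_{t_n}=o(\log^4N)$. By continuity, the equation
$$17t^pm_t=\eta_j^p$$
has a solution $t\in[t_0,t_n]$. Set $\lceil16nm_t\rceil$ coordinates of $\mu$ equal to $t$, and the others equal to zero. For large $N$ the number of nonzero coordinates is at most $17nm_t\le n/10$, and $\|\mu\|_p^p\le n\eta_j^p$. Making this choice at all these levels, with zeros elsewhere, defines a member of $\Theta_p$.

Lemma 1(b) gives $D_t\ge2nm_t$, so $T\le t$ with probability tending to one. Also with probability tending to one, at least $n/5$ of the zero coordinates have $1\le|Z_i|\le2$. For each of these, (9) gives
$$|\hat\mu_i|\ge\frac{h'(1)}{1/w_t+h(2)}\ge w_t/c.$$
By (3), $w_t\asymp m_t/\tilde\Gamma(t)\ge tm_t/c\ge\eta_j^p/c$. Therefore
$$e_j\ge(x_j\eta_j^p)^q/c\qquad(j_1+K\le j\le j_3).$$
The term at $j_3$ is $N^{-r_1q+o(1)}$, as in (24). This proves the first assertion of (b).

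Now let $q<1$, so that $r'>r_1$. If $p(2\alpha+1)<2\sigma+1$, then also $r>r_1$, and the ratio to $\Lambda_N$ grows as a power of $N$. If $p(2\alpha+1)=2\sigma+1$, then $r=r_1<r'$ and $\Lambda_N=N^{-rq}$. In this case $x_j\eta_j^p\asymp N^{-r}$ at every level, and $j_3-j_1\asymp\log N$. Hence $R_q\ge\Lambda_N\log N/c$. ∎

5.4. *Scope of the results.* The slab and the noise level have been held fixed, as in the theory of [7], and we have not treated discretely sampled data. For $q=1$, Theorem 5(b) places the posterior mean within a factor $N^{o(1)}$ of the minimax rate, but does not identify that factor.

The losses in Theorem 1 grow slowly. With $\lambda=\frac12$, $\alpha=1$, $\sigma=0$ and $N=10^6$, the exponential factor is only about $1.3$. The theorem therefore limits what can be proved about the method, without contradicting its good performance in simulations.
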